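# A Short Proof That an Almost Perfectly Predictable Process May Have No Optimal Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalociński and Steifer constructed a binary stochastic process that total computable predictors can predict with arbitrarily small error, although none of them is optimal. We give a simpler proof of their theorem. The diagonal idea is kept, but the process is arranged so that both assertions follow from one count. For each predictor, time is cut into blocks of equal length. In every block after the first, that predictor errs at least twice and a competitor errs at most once. The count holds on every realization, so no probabilistic limit theorem is needed.

## 1 Introduction

Guessing the next symbol of a sequence from its past is a classical problem of information theory [1]. It has been studied both for stationary ergodic sources [2] and for individual sequences [3]. In this paper the symbols are bits, a predictor is judged by its frequency of mistakes, and the admissible predictors, called *proper*, are the total computable ones.

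Any single predictor is defeated by the sequence that always contradicts it, an argument that goes back at least to Putnam [4]. Countably many can be defeated at once by giving each its own arithmetic progression of positions. Hirschfeldt, Jockusch, McNicholl and Schupp [5, Theorem 3.4, case $r=1$] did this for computable sets, using a dyadic partition of the integers taken from [6]. They obtained a set that computable sets approximate arbitrarily well in density, but never perfectly. Their approximations, unlike predictors, do not see the earlier bits.

For proper predictors, a sequence with no optimal predictor was found by Kalociński and Steifer [7]. They extended the result to a random process in [8], and this extension is the theorem we prove. (We rely on [8] for the description of [7].) Their proof assigns positions to predictors and then takes three steps:

1. The $n$-th bit contradicts its predictor with probability $1-1/n^2$, and the Borel–Cantelli lemma disposes of the exceptions.
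2. Each predictor is improved by reversing it on its own positions, and the change in its lower error is computed.
3. A second family of predictors, each combining finitely many others, is shown to have small error by summing the densities of their positions.

We borrow from [8] the diagonalization along progressions and the combining of finitely many predictors. Both devices also appear in [5]. Our contribution is to remove the first two steps and to replace the third by a count within one block. The resulting process still contains infinitely many fair coin tosses, and the conclusion is slightly stronger than in [8].

## 2 Prerequisites

We use the notation of [8]. The first $n$ bits of a binary sequence $x=x_1x_2\ldots$ are written $x_1^n$, and $x_1^0$ is the empty string. The length of a string $\sigma$ is $|\sigma|$.

**Definition 1** (predictors). *A predictor is a function $f:\{0,1\}^*\to\{0,1\}$, defined on all strings. It is proper if it is computable.*

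**Definition 2** (prediction errors). *For a predictor $f$, a sequence $x$ and $N\ge1$, let*

$$\varsigma(f,x_1^N):=\frac{\#\{1\le n\le N: f(x_1^{n-1})\ne x_n\}}{N}.$$

*The upper and lower errors of $f$ on $x$ are*

$$\varsigma_+(f,x):=\limsup_{N\to\infty}\varsigma(f,x_1^N),\qquad \varsigma_-(f,x):=\liminf_{N\to\infty}\varsigma(f,x_1^N).$$

## 3 Statement of the result

**Theorem 1.** *There is a binary stochastic process $X=X_1X_2\ldots$ with the following two properties. For each proper predictor $f$, some proper predictor $g$ satisfies*

$$\varsigma_+(g,X)<\varsigma_-(f,X)\quad\text{on every realization.}\tag{1}$$

*For each $\epsilon>0$, some proper predictor $g$ satisfies*

$$\varsigma_+(g,X)<\epsilon\quad\text{on every realization.}\tag{2}$$

Theorem 1 of [8] asserts these inequalities almost surely, with $\varsigma_-(g,X)$ on the left of (1). It follows at once, since $\varsigma_-\le\varsigma_+$.

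The idea is to give the $k$-th predictor $h_k$ the multiples of $3^k$ that are not multiples of $3^{k+1}$. It then owns twice as many positions as all later predictors together. A competitor $g_k$ that contradicts $h_0,\dots,h_k$ on their own positions is therefore both accurate and better than $h_k$, so one construction serves for (1) and (2).

The coin tosses are placed at the powers of 3. Beyond the first block of length $3^{k+1}$, these fall at the ends of blocks, where $g_k$ is allowed to err anyway. Table 1 shows one block.

| position | 10 | 11 | 12 | 13 | 14 | 15 | 16 | 17 | 18 |
|---|---|---|---|---|---|---|---|---|---|
| owner | $h_0$ | $h_0$ | $h_1$ | $h_0$ | $h_0$ | $h_1$ | $h_0$ | $h_0$ | $h_2$ |
| guess of $h_1$ | ? | ? | ✗ | ? | ? | ✗ | ? | ? | ? |
| guess of $g_1$ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ? |

Table 1: The second block for $k=1$ (✓ correct, ✗ wrong, ? no claim).

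## 4 Proof of Theorem 1

There are countably many programs, so the proper predictors can be listed, non-effectively, as $h_0,h_1,\ldots$ Let $v(n)$ be the exponent of 3 in the prime factorization of $n$. Let $X_1,X_3,X_9,X_{27},\ldots$ be independent fair bits, and at all other positions set recursively

$$X_n:=1-h_{v(n)}(X_1^{n-1}).\tag{3}$$

Fix $k\ge0$, put $L:=3^{k+1}$, and define

$$g_k(\sigma):=1-h_{\min\{v(|\sigma|+1),\,k\}}(\sigma).$$

This predictor is proper, since it calls only the finitely many programs for $h_0,\dots,h_k$.

Consider a block of positions $jL+1,\dots,jL+L$ with $j\ge1$. Every position $n$ in it except the last exceeds $L$ and is not divisible by $L$. Such an $n$ is not a power of 3, so (3) applies, and $v(n)\le k$. Hence, within the block:

- $g_k$ errs at most once, since it is correct before the last position;
- $h_k$ errs at least twice, namely at $n=3^k(3j+1)$ and $n=3^k(3j+2)$, where $v(n)=k$.

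On the first $N$ bits, therefore, $g_k$ makes at most $N/L+L$ mistakes and $h_k$ makes at least $2N/L-4$. Dividing by $N$ and letting $N\to\infty$ gives, on every realization,

$$\varsigma_+(g_k,X)\le\frac1{3^{k+1}}<\frac2{3^{k+1}}\le\varsigma_-(h_k,X).$$

Choosing $k$ with $h_k=f$ proves (1). Choosing $k$ with $3^{-k-1}<\epsilon$ proves (2). ∎

## 5 Conclusions

Near-perfect predictability and the absence of an optimal predictor have been obtained from a single chain of inequalities. We close with three observations, none of which is needed for the proof.

First, the process is random and non-stationary. Infinitely many of its bits are independent and fair, so each individual sequence has probability zero. By (3), $X_2$ is a function of $X_1$. Stationarity would make $X_3$ almost surely the same function of $X_2$, whereas $X_3$ is a fair bit independent of $X_2$.

Second, the shortcut also applies to the original process of [8], at the price of restoring the Borel–Cantelli lemma. There the list is $h_1,h_2,\ldots$, and position $n$ belongs to $h_{p(n)}$, where $p(n)-1$ is the exponent of 2 in $n$. The identity $X_n=1-h_{p(n)}(X_1^{n-1})$ fails with probability $1/n^2$, so almost surely it holds for all large $n$. From then on, $h_k$ errs at all odd multiples of $2^{k-1}$, while $g(\sigma):=1-h_{\min\{p(|\sigma|+1),\,k+1\}}(\sigma)$ can err only at multiples of $2^{k+1}$. Thus

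$$\varsigma_+(g,X)\le2^{-k-1}<2^{-k}\le\varsigma_-(h_k,X)\quad\text{almost surely.}$$

Third, the proof uses only that the class of predictors is countable and contains each $g_k$. The number $\min\{v(n),k\}$ depends only on $n$ modulo $3^k$. So if $h_0,\dots,h_k$ are computed by deterministic finite automata, then $g_k$ is computed by their product with a counter modulo $3^k$. Listing the finite-state predictors in place of the proper ones therefore proves the finite-state version of the theorem, which was anticipated in the conclusions of [8].
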